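# Gradient Diversity by Rescaling: A Short Proof that Mini-batch SGD Matches Serial SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Pananjady, Lam, Papailiopoulos, Ramchandran and Bartlett showed that mini-batch stochastic gradient descent (SGD) keeps the accuracy of serial SGD, up to a factor $1+\delta/2$, when the batch-size is at most $1+\delta$ times a bound given by gradient diversity. Their proof analyzes the mini-batch iteration separately for four classes of objectives. We replace these analyses with one change of parameters that uses no property of the objective. A single serial recursion, which we also prove, then gives all four rates with the original hypotheses and constants. The same viewpoint gives one short proof of their two stability theorems, under weaker conditions on the step-size and batch-size.

## 1 Introduction

Mini-batch SGD evaluates $B$ stochastic gradients at one model and applies them together. The evaluations can run in parallel, but this helps only if they are about as useful as $B$ consecutive serial updates. Yin et al. [1] identified a data-dependent quantity, *gradient diversity*, that guarantees this.

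Their main result is stated informally as Theorem 3 of [1], and precisely as Theorems 4–7 (we use the numbering of the arXiv version). The same diversity threshold and the same factor $1+\delta/2$ appear for strongly convex, convex, smooth nonconvex, and Polyak–Łojasiewicz objectives. In [1], this agreement is the outcome of four calculations, each of which repeats a serial analysis with a batch inside it. This suggests a question: *can the mini-batch guarantee be obtained without analyzing the mini-batch iteration?*

**Our Contributions:** We show that it can. The serial bounds depend on the step-size $\gamma$, the number of updates $T$, and the gradient second moment $M^2$ only through the products $\gamma T$ and $\gamma M^2$. Below the diversity threshold, mini-batch SGD is an instance of serial SGD with the parameters changed as follows:

$$
(\gamma,\ T,\ M^2)\ \longmapsto\ \Big(B\gamma,\ \frac TB,\ \frac{(1+\delta)M^2}{B}\Big). \tag{1}
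$$

This map fixes the first product and multiplies the second by $1+\delta$. That is the whole passage from serial to mini-batch SGD (Theorem 1). It involves no convexity, smoothness, or recursion, and it makes the informal statement of [1] a rigorous implication for arbitrary objectives.

To leave no work inside a citation, we also derive the four serial bounds from one recursion. This gives Theorems 4–7 of [1] in full (Theorem 2). The original argument has three one-step expansions involving a batch, followed by four recursions. Ours has one expansion and one recursion, and neither mentions a batch. Appendix A contains the complete proof.

The stability argument shortens further. The proof in [1] randomizes the position of the replaced data point, conditions on how often it is drawn, splits each batch in two, and computes the joint law of the remaining indices. We need none of these steps (Theorem 3).

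## 2 Related work

**Mini-batch SGD.** The devices we use are known, and our contribution is the proof assembled from them. Treating a batch average as a single loss, so that a serial bound applies, comes from Dekel et al. [2, Theorem 3]. They track the variance and assume smooth convex losses, so their result does not cover the four classes considered here.

Takáč et al. [3] are the closest precursor. For support vector machines, they bound the uncentered second moment of a batch gradient through the spectral norm of the data, and insert this into a serial bound for strongly convex objectives. We combine these two ideas with the invariance in (1). The moment identity behind our Lemma 1 is elementary and also appears in [1].

**Other convergence analyses.** Later work on gradient diversity, such as [4, 5], quotes the theorem of [1] or its one-step lemma. Stich et al. [6] treat batching and delays together, but they assume smoothness throughout and state their rates up to constants. Garrigos and Gower [7] collect simple SGD proofs, with separate analyses for the mini-batch method. We know of no earlier proof of the full theorem of [1] that is simpler than the original.

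The serial rates themselves are classical [8, 9, 10]. Deriving them from a general smooth potential is the Lyapunov method of Polyak and Tsypkin [11].

**Generalization and stability.** The link between stability and generalization is due to Bousquet and Elisseeff [12]. Hardt et al. [13] applied it to SGD using coupled runs and co-coercivity. Lei et al. [14] obtain mini-batch stability bounds for convex losses when $B\gamma\le 2/\beta$, where $\beta$ is the smoothness constant. Gradient diversity permits much larger values of $B\gamma$.

We separate contraction under one data set from the error caused by changing that data set. This is the standard perturbation argument for Markov chains [15], which Zhu et al. [16] applied to SGD under other hypotheses.

## 3 Problem Setup

Let $\mathcal S=(z_1,\dots,z_n)$ be a sample with differentiable losses $f_i(w)=f(w;z_i)$, and let $F=\frac1n\sum_i f_i$. The model space $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and $\Pi$ is the Euclidean projection onto it. We use the standard fact that $\Pi$ is nonexpansive. Let $w^*$ minimize $F$ on $\mathcal W$, fix $w_0\in\mathcal W$, and write

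$$
F^*=F(w^*),\qquad D_0=\|w_0-w^*\|^2,\qquad F_0=F(w_0)-F^*.
$$

**Definition 1 (function classes).** The function $F$ is *$\beta$-smooth*, *$\lambda$-strongly convex*, or *$\mu$-Polyak–Łojasiewicz (PL)* if, respectively, for all $w,w'\in\mathcal W$,

$$
\begin{aligned}
F(w')&\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac\beta2\|w'-w\|^2,\\
F(w')&\ge F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac\lambda2\|w'-w\|^2,\\
\|\nabla F(w)\|^2&\ge 2\mu\,(F(w)-F^*).
\end{aligned}
$$

Convexity is the case $\lambda=0$.

**Mini-batch SGD.** With indices $s_0,s_1,\dots$ independent and uniform on $[n]$, the algorithm is

$$
w_{(k+1)B}=\Pi\Big(w_{kB}-\gamma\sum_{\ell=kB}^{(k+1)B-1}\nabla f_{s_\ell}(w_{kB})\Big). \tag{2}
$$

Serial SGD is the case $B=1$. The number of gradient updates $T$ is a positive multiple of $B$. We write $\mathcal W_T$ for the set of all possible values of $w_0,w_B,\dots,w_T$. This set is finite, so every expectation over the algorithm is a finite sum.

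## 4 Gradient Diversity and Convergence

### 4.1 Gradient Diversity

**Definition 2 (batch-size bound [1]).** Let

$$
M^2(w)=\frac1n\sum_{i=1}^n\|\nabla f_i(w)\|^2,\qquad B_{\mathcal S}(w)=\frac{M^2(w)}{\|\nabla F(w)\|^2}.
$$

The gradient diversity at $w$ is $B_{\mathcal S}(w)/n$.

The standing hypothesis of [1] is that $B\le\delta B_{\mathcal S}(w)+1$ and $M^2(w)\le M^2$ on $\mathcal W_T$, for some $\delta\ge0$ and $M>0$. We clear the denominator so that stationary points are included:

$$
(B-1)\|\nabla F(w)\|^2\le\delta M^2(w)\quad\text{and}\quad M^2(w)\le M^2\qquad\text{for all }w\in\mathcal W_T. \tag{H}
$$

Given vectors or functions $u_1,\dots,u_n$ and a batch $\sigma\in[n]^B$, write $u_\sigma=\frac1B\sum_{j=1}^B u_{\sigma_j}$. Diversity enters our proofs only through the next lemma.

**Lemma 1.** *Let $u_1,\dots,u_n\in\mathbb R^d$ have mean $m$ and mean squared norm $Q$, with $(B-1)\|m\|^2\le\delta Q$. If $\sigma$ is uniform on $[n]^B$, then $\mathbb E\|u_\sigma\|^2\le(1+\delta)Q/B$.*

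The proof is in Appendix A.1.

### 4.2 Convergence Rates

We first say what it means for serial SGD to achieve a given accuracy. A *decomposition* of $F$ is a finite family of differentiable functions whose average is $F$. Fix any error measure $\mathrm{Err}$ that depends only on the law of the sequence of iterates, such as the expected suboptimality of the last iterate.

**Definition 3 (serial guarantee).** Let $\varphi$ be a function, $C\ge0$, and $\bar\eta\in(0,\infty]$. We say that $F$ has the *serial guarantee* $(\varphi,C,\bar\eta)$ if $K\ge 1$ steps of serial SGD from $w_0$, on any decomposition of $F$ and with any step-size $0<\eta\le\bar\eta$, satisfy

$$
\mathrm{Err}\le\varphi(\eta K)+C\eta N^2. \tag{3}
$$

Here $N^2$ is any bound on the mean squared gradient norm of the decomposition at the points that the run can reach.

**Theorem 1 (from serial to mini-batch SGD).** *Suppose that $F$ has the serial guarantee $(\varphi,C,\bar\eta)$, that (H) holds, and that $B\gamma\le\bar\eta$. Then the mini-batch iterates $w_0,w_B,\dots,w_T$ satisfy*

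$$
\mathrm{Err}\le\varphi(\gamma T)+(1+\delta)\,C\gamma M^2. \tag{4}
$$

*In particular, suppose that $\gamma$ and $T$ give serial accuracy $\epsilon$ by making each of $\varphi(\gamma T)$ and $C\gamma M^2$ at most $\epsilon/2$. Then the same $\gamma$ and $T$ give mini-batch accuracy $(1+\delta/2)\epsilon$.*

The proof is in Appendix A.2.

**Remark.** The comparison has to be between guarantees, as it is in Theorems 4–7 of [1], because it fails for actual errors. Take $n=1$, $f_1(w)=w^2/2$, $w_0=\gamma=\delta=M=1$, and $B=2$. Then (H) holds, and serial SGD reaches the optimum in one step, while mini-batch SGD alternates between $1$ and $-1$.

Each of the four classes has a serial guarantee. This yields the precise form of the main theorem of [1], in which no serial guarantee is assumed.

**Theorem 2 (Theorems 4–7 of [1]).** *Let $\epsilon>0$ and assume (H). In each row below, the stated conditions imply that the error is at most $(1+\delta/2)\epsilon$. The last two rows take $\mathcal W=\mathbb R^d$.*

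| Class of $F$ | Step-size $\gamma$ | $T$ at least | $B$ at most | Error |
|---|---|---|---|---|
| $\lambda$-strongly convex | $\frac{\epsilon\lambda}{M^2}$ | $\frac{M^2}{2\lambda^2\epsilon}\log\frac{2D_0}{\epsilon}$ | $\frac1{2\lambda\gamma}$ | $\mathbb E\Vert w_T-w^*\Vert^2$ |
| convex | $\frac{\epsilon}{M^2}$ | $\frac{M^2D_0}{\epsilon^2}$ | no further limit | $\mathbb E F\big(\frac BT\sum_{k<T/B}w_{kB}\big)-F^*$ |
| $\beta$-smooth | $\frac{\epsilon}{\beta M^2}$ | $\frac{2\beta M^2F_0}{\epsilon^2}$ | no further limit | $\min_{k<T/B}\mathbb E\Vert\nabla F(w_{kB})\Vert^2$ |
| $\beta$-smooth, $\mu$-PL | $\frac{2\epsilon\mu}{\beta M^2}$ | $\frac{\beta M^2}{4\mu^2\epsilon}\log\frac{2F_0}{\epsilon}$ | $\frac1{2\mu\gamma}$ | $\mathbb E F(w_T)-F^*$ |

*If instead the step-size is divided by $1+\delta$ and the lower bound on $T$ is multiplied by $1+\delta$, then the error is at most $\epsilon$, as in Table 1 of [1]. In that case, (H) and the limit on $B$ refer to the modified run.*

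The proof is in Appendix A.3.

## 5 Differential Gradient Diversity and Stability

### 5.1 Differential Gradient Diversity

For stability, [1] applies Definition 2 to differences of gradients.

**Definition 4 (differential batch-size bound [1]).** For $w\ne w'$, let

$$
\overline B_{\mathcal S}(w,w')=\frac{\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2}{\|\nabla F(w)-\nabla F(w')\|^2}.
$$

In this section, every loss $f(\cdot;z)$ is $L$-Lipschitz, $\beta$-smooth and $\lambda$-strongly convex, with $\beta>0$ and $0\le\lambda\le\beta$. As in the proofs of [1], we take this to include the bound $\|\nabla f(w;z)\|\le L$ and the co-coercivity inequality

$$
\langle u,w-w'\rangle\ge\frac{\beta\lambda\|w-w'\|^2+\|u\|^2}{\beta+\lambda},\qquad u=\nabla f(w;z)-\nabla f(w';z), \tag{5}
$$

for all $w,w'\in\mathcal W$. Inequality (5) holds for every $\beta$-smooth, $\lambda$-strongly convex function on $\mathbb R^d$ [17, Theorems 2.1.5 and 2.1.12].

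### 5.2 Stability of mini-batch SGD

**Theorem 3 (stability).** *Suppose that, for some $\delta\ge0$,*

$$
\gamma\le\frac{2}{(1+\delta)(\beta+\lambda)}\qquad\text{and}\qquad B\le\delta\,\overline B_{\mathcal S}(w,w')+1\quad\text{for all }w\ne w'\text{ in }\mathcal W, \tag{6}
$$

*with the denominator of $\overline B_{\mathcal S}$ cleared as in (H). Let $\widetilde{\mathcal S}$ differ from $\mathcal S$ in one data point. Run (2) on both samples with the same starting point and indices. Then the outputs satisfy*

$$
\mathbb E\|w_T-\widetilde w_T\|\le\frac{2L}{n}\min\Big\{\gamma T,\ \frac2\lambda\Big\},
$$

*where $2/\lambda=\infty$ if $\lambda=0$.*

Now let $\mathcal S$ be drawn i.i.d. from a distribution $\mathcal D$. Write $R(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$ and $\epsilon_{\rm gen}=|\mathbb E[F(w_T)-R(w_T)]|$.

**Corollary 1 (generalization error).** *If (6) fails with probability $p$ over the draw of $\mathcal S$, then*

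$$
\epsilon_{\rm gen}\le(1-p)\,\frac{2L^2}{n}\min\Big\{\gamma T,\ \frac2\lambda\Big\}+2\gamma L^2T\,p.
$$

Both statements are proved in Appendix B.

To compare them with [1], set $\delta=\frac{2}{\gamma(\beta+\lambda)}-1$. The step-size hypothesis of Theorems 12 and 13 of [1] then reads

$$
\frac{B-1}{\overline B_{\mathcal S}(w,w')}+\frac{\mathbf 1_{B>1}}{n-1}\le\delta,
$$

which implies (6). Multiplying the bound in Theorem 3 by $L$ gives their stability bounds, $2\gamma L^2T/n$ and $4L^2/(\lambda n)$. Their Corollaries 3 and 4 follow because the bound in Corollary 1 increases with $p$. Neither the term $1/(n-1)$ nor their restriction $B\le1/(2\gamma\lambda)$ is needed.

**Remark.** Appendix E.2 of [1] averages over the position of the replaced point while treating $\widetilde w_{kB}$ as fixed, although $\widetilde w_{kB}$ depends on that position. Our proof keeps the position fixed, so this issue does not arise.

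## 6 Conclusion and Open Problems

Below the diversity threshold, batching preserves $\gamma T$ and increases $\gamma M^2$ by at most a factor $1+\delta$. This explains why one threshold serves all four function classes. Applied to gradient differences, the same moment bound gives stability.

Both arguments rely on fresh independent indices, and we leave open whether an equally short argument handles random reshuffling. We do not revisit the lower bound or the diversity-inducing mechanisms of [1].

# Appendix

## A Convergence Rates

### A.1 Proof of Lemma 1

The expansion of $\|\sum_j u_{\sigma_j}\|^2$ has $B$ diagonal terms, each with mean $Q$. By independence, each of the other $B(B-1)$ terms has mean $\|m\|^2$. Hence

$$
B\,\mathbb E\|u_\sigma\|^2=Q+(B-1)\|m\|^2\le(1+\delta)Q. \qquad\blacksquare
$$

### A.2 Proof of Theorem 1

The batch losses $(f_\sigma)_{\sigma\in[n]^B}$ form a decomposition of $F$. Iteration (2) is serial SGD on this decomposition, with step-size $\eta=B\gamma$ and $K=T/B$ steps. Its reachable set is $\mathcal W_T$, where (H) and Lemma 1 allow $N^2=(1+\delta)M^2/B$. Thus $\eta K=\gamma T$ and $\eta N^2=(1+\delta)\gamma M^2$, so (3) becomes (4). $\blacksquare$

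### A.3 Proof of Theorem 2

For each class, choose a potential $V\ge0$, an error function $r$, and constants $\kappa,c$ as follows.

| Class of $F$ | $V(w)$ | $\kappa$ | $r(w)$ | $c$ |
|---|---|---|---|---|
| strongly convex | $\Vert w-w^*\Vert^2$ | $2$ | $V(w)$ | $2\lambda$ |
| convex | $\Vert w-w^*\Vert^2$ | $2$ | $F(w)-F^*$ | $2$ |
| smooth | $F(w)-F^*$ | $\beta$ | $\Vert\nabla F(w)\Vert^2$ | $1$ |
| smooth, PL | $F(w)-F^*$ | $\beta$ | $V(w)$ | $2\mu$ |

In every row, for all $w\in\mathcal W$ and $y\in\mathbb R^d$,

$$
V(\Pi(w-y))\le V(w)-\langle\nabla V(w),y\rangle+\tfrac\kappa2\|y\|^2,\qquad\langle\nabla V(w),\nabla F(w)\rangle\ge c\,r(w). \tag{7}
$$

The first inequality is nonexpansiveness of $\Pi$ in rows 1 and 2, and smoothness in rows 3 and 4. The second is convexity in row 2, an identity in row 3, and the PL condition in row 4. In row 1, optimality of $w^*$ and strong convexity at both endpoints give

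$$
\langle\nabla F(w),w-w^*\rangle\ge\langle\nabla F(w)-\nabla F(w^*),w-w^*\rangle\ge\lambda\|w-w^*\|^2.
$$

**The serial guarantee.** Let $x_0=w_0,x_1,\dots,x_K$ be a serial run as in Definition 3. Put $v_k=\mathbb EV(x_k)$, $C=\kappa/(2c)$ and $\nu=C\eta N^2$. Given $x_k$, the sampled gradient $g$ has mean $\nabla F(x_k)$ and second moment at most $N^2$. Taking $y=\eta g$ in (7) and averaging gives

$$
v_{k+1}\le v_k-c\eta\,\big(\mathbb E\,r(x_k)-\nu\big). \tag{8}
$$

In rows 2 and 3, sum (8) and use $v_K\ge0$. In rows 1 and 4, we have $r=V$, so (8) reads $v_{k+1}-\nu\le(1-c\eta)(v_k-\nu)$, which we iterate when $\eta\le1/c$. The results are, respectively,

$$
\frac1K\sum_{k<K}\mathbb E\,r(x_k)\le\frac{v_0}{c\eta K}+\nu,\qquad\qquad\mathbb E\,r(x_K)\le v_0e^{-c\eta K}+\nu. \tag{9}
$$

The left sides bound the errors in Theorem 2, by Jensen's inequality in row 2 and because a minimum is at most an average in row 3. So (9) gives serial guarantees, with $\varphi(t)=v_0/(ct)$ and $\bar\eta=\infty$ in rows 2 and 3, and with $\varphi(t)=v_0e^{-ct}$ and $\bar\eta=1/c$ in rows 1 and 4.

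**The parameters.** In every row of Theorem 2, the step-size is $\gamma=c\epsilon/(\kappa M^2)$, which says $C\gamma M^2=\epsilon/2$. The condition on $T$ says $\varphi(\gamma T)\le\epsilon/2$, and the condition on $B$ says $B\gamma\le\bar\eta$. Theorem 1 now bounds the error by $(1+\delta/2)\epsilon$. For the modified run, each term on the right of (4) is at most $\epsilon/2$. $\blacksquare$

## B Stability

### B.1 Proof of Theorem 3

We may assume that $\mathcal W$ has more than one point. Let $\eta=B\gamma$ and $G_\sigma(w)=w-\eta\nabla f_\sigma(w)$, and define $\widetilde G_\sigma$ in the same way from $\widetilde{\mathcal S}$. The batch $\sigma$ is uniform on $[n]^B$.

*Changing the model.* Fix $w,w'\in\mathcal W$. Put $a=w-w'$, $u_i=\nabla f_i(w)-\nabla f_i(w')$ and $Q=\frac1n\sum_i\|u_i\|^2$. Then $G_\sigma(w)-G_\sigma(w')=a-\eta u_\sigma$. By (5) and Lemma 1, whose hypothesis is the second part of (6),

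$$
\mathbb E\|a-\eta u_\sigma\|^2\le\|a\|^2-2\eta\,\frac{\beta\lambda\|a\|^2+Q}{\beta+\lambda}+(1+\delta)\eta\gamma Q\le(1-\eta\lambda)\|a\|^2.
$$

The last step uses the first part of (6) and $\lambda\le\beta$. Taking $a\ne0$ shows that $\eta\lambda\le1$. Jensen's inequality and $\sqrt{1-x}\le1-x/2$ then give

$$
\mathbb E\|G_\sigma(w)-G_\sigma(w')\|\le(1-\eta\lambda/2)\,\|w-w'\|. \tag{10}
$$

*Changing the sample.* The replaced index occurs $B/n$ times in $\sigma$ on average, and each occurrence changes the update by at most $2\gamma L$. Therefore

$$
\mathbb E\|G_\sigma(w')-\widetilde G_\sigma(w')\|\le2\eta L/n. \tag{11}
$$

Let $d_k=\mathbb E\|w_{kB}-\widetilde w_{kB}\|$. The next batch is independent of $(w_{kB},\widetilde w_{kB})$, so (10) and (11) apply conditionally on this pair. Nonexpansiveness of $\Pi$ and the triangle inequality give

$$
d_{k+1}\le(1-\eta\lambda/2)\,d_k+2\eta L/n.
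$$

Since $d_0=0$,

$$
d_{T/B}\le\frac{2\eta L}{n}\sum_{k<T/B}\Big(1-\frac{\eta\lambda}2\Big)^k\le\frac{2\eta L}{n}\min\Big\{\frac TB,\ \frac{2}{\eta\lambda}\Big\}=\frac{2L}{n}\min\Big\{\gamma T,\ \frac2\lambda\Big\}.\qquad\blacksquare
$$

### B.2 Proof of Corollary 1

Let $w_T^{(i)}$ be the output when $z_i$ is replaced by an independent copy $z_i'$ and the same indices are used. Exchanging $z_i$ and $z_i'$ gives $\mathbb Ef(w_T;z_i)=\mathbb Ef(w_T^{(i)};z_i')$. Independence gives $\mathbb ER(w_T)=\mathbb Ef(w_T;z_i')$. Since the losses are $L$-Lipschitz,

$$
\epsilon_{\rm gen}\le\frac Ln\sum_{i=1}^n\mathbb E\|w_T^{(i)}-w_T\|.
$$

Condition on the data. If $\mathcal S$ satisfies (6), apply Theorem 3. Otherwise, each run moves at most $\gamma LT$ from $w_0$, so the two outputs are within $2\gamma LT$ of each other. Averaging over these two cases gives the stated bound. $\blacksquare$
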